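# Exact and Dimension-Free Adversarially-Adaptive Composition for Superposed Leakage of Entropic Secrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that processes the bytes of a key in parallel leaks the *sum* of their signals under a single noise. We ask whether the Bayesian privacy of such a key follows from the privacy of its bytes, each measured alone under the same Gaussian noise. For non-adaptive queries, the probability of recovering the key is at most the product of the per-byte probabilities. We show that for general components a single adaptive query can break this product rule by an exponential factor, and we determine exactly what replaces it. The largest factor by which adding a component can multiply the success rate against the rest of a system equals the least mass of a Gaussian mixture that dominates the component's likelihoods.

We further show that the ordinary marginal risks still control the total. For uniform secrets, the min-entropy leakage of a sum is at most $(1+\sqrt5)/2$ times the sum of the marginal leakages, for any number of components and any number of adaptive rounds. The constant cannot be replaced by 1. For Hamming-weight leakage under adaptively chosen inputs, our bounds determine the required noise within a factor of 2 for every privacy target, and within 5% for a 128-bit key with a 16-bit budget.

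**Keywords:** PAC Privacy, Adaptive Composition, Superposed Leakage, Min-Entropy Leakage, Side Channels, Föllmer Drift

## 1 Introduction

A cryptographic key is too large to enumerate, but it consists of small independent pieces. This suggests a basic question: *if each piece would be hard to recover were it the only one leaking, how hard is it to recover the key when all pieces leak into one measurement?* We study it at three levels: ❶ whether the posterior success rates of the pieces multiply; ❷ which measurement of a piece composes exactly; and ❸ what the ordinary success rates still guarantee.

### 1.1 Superposed Leakage

PAC Privacy [20] measures risk by the optimal posterior success rate of an informed adversary. The recent work [1] approximates this rate tightly by *prior-weighted $\alpha$-information*. It also composes the guarantee over *time*, when one secret is reused across adaptive queries; see [21] for mutual information. These accountants treat the secret as one object and take expectations over the whole secret space.

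The AES experiment of [1, Appendix P.1] has a structure that they do not use. Its leakage aggregates per-byte Hamming weights, and one Gaussian noise is added to the total. With adversarial inputs, such a device returns in round $t\in[T]$

$$\mathsf o_t=\sum_{i=1}^k F^i_t(\mathsf x_i,\mathsf v^i_t)+\mathsf e_t,\qquad \mathsf e_t\sim\mathcal N(0,\sigma^2), \tag{1}$$

where $\mathsf x_1,\dots,\mathsf x_k$ are independent. We call each summand a *component* $C_i$, and (1) their *superposition* $C_1\oplus\dots\oplus C_k$. We write $\delta(\cdot)$ for the optimal probability of identifying the secret with adaptive queries.

Composition rules for separately observed channels [9] do not apply here. To simulate (1) from $k$ separate observations, one must give each of them variance $\sigma^2/k$. That argument therefore loses a factor $k$ in variance. We want to credit every component with the full noise.

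### 1.2 Accounting next to an Unknown Component

The designer of one component may not know what else draws power from the same line. This leads to our first problem.

**Problem 1 (Exact composable measurement).** Given a component $C$, find the least number $c$ such that $\delta(C\oplus E)\le c\cdot\delta(E)$ for every other component $E$.

Against non-adaptive adversaries, the answer is the success rate of $C$ itself (Proposition 1). Against adaptive adversaries, it is a different quantity $\Delta(C)$, which we call the *decoy mass* (Theorem 1). For one uniform bit with signal $\pm\sigma$, the success rate is $0.841\ldots$ and the decoy mass is $0.921\ldots$ For $n$ such bits the ratio is exponential in $n$.

### 1.3 Accounting from Marginal Success Rates

Once the product rule fails, it is unclear whether the numbers $\delta(C_i)$ say anything about a sum of many components. Each component might amplify all the others. Let $\mathcal L=\log(\delta/\delta_o)$ be the min-entropy leakage, where $\delta_o$ is the prior success rate.

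**Problem 2 (Dimension-free composition).** For uniform secrets, is there a constant $c$ with $\mathcal L(C_1\oplus\dots\oplus C_k)\le c\sum_i\mathcal L(C_i)$, independent of $k$, $T$, $\sigma$ and the leakage functions?

Theorem 2 gives a positive answer, with $c$ equal to the golden ratio. Theorem 3 shows that the constant improves to 1 for weak signals. To our knowledge, neither problem has been studied for adaptive queries. The closest work is Mourtada's analysis of the same functional for a fixed design [15], which we discuss in Sections 3.1 and 6.

### 1.4 Techniques Overview

We begin with the reason that adaptivity matters. Take $\sigma=1$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let the secret of $E$ be a long random string together with a point $a$, uniform on a fine grid in a long interval. First $E$ leaks $a$. It then answers one query $w$ by disclosing its whole secret if $|w-a|=1$. Against $E$ alone, the best success rate is essentially the grid spacing times

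$$\max_\theta\,[\phi(1-\theta)+\phi(1+\theta)]=2\phi(1).$$

Now superpose a uniform bit with signal $\pm\frac12$, and let the adversary submit its rounded observation as $w$. If the query succeeds, the adversary learns $a$ and guesses the bit from the sign of $w-a$. It recovers both secrets with probability about the grid spacing times $\phi(\frac12)$. The bit therefore costs a factor $\phi(\frac12)/(2\phi(1))=0.727\ldots$, although alone it is guessed with probability only $\Phi(\frac12)=0.691\ldots$ Success against $E$ has selected the runs in which the noise is favorable for reading the bit.

Theorem 1 shows that this is the only obstruction. The possible selections of the noise are the feasible points of a linear program whose dual is the decoy mass. Every feasible point can be implemented by some $E$.

For Problem 2, we condition on the adversary's success and write the resulting law of the observations as a Brownian motion with a drift. This gives an exact formula for $\log\delta$. The formula does not split over the components, because the adversary may know a sum well while knowing little about its terms. We therefore attach to each component an auxiliary channel that gradually reveals its part of the final guess. Each component is then tested against a rotation of the shared Brownian motion and its own auxiliary one. Balancing the rotation against the strength of the auxiliary channel gives the equation $c^2=c+1$.

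## 2 Preliminaries

### 2.1 Components and Posterior Success

Logarithms are natural, and $\phi_T$ is the standard normal density on $\mathbb R^T$. We rescale to $\sigma=1$ except in Sections 5 and 6.

**Definition 1 (Component and superposition).** *A component $C$ consists of a finite secret space $\mathcal X$ with a full-support prior $\pi$, finite query sets $\mathcal V_1,\dots,\mathcal V_T$, and functions $F_t:\mathcal X\times\mathcal V_t\to\mathbb R$. A secret $\mathsf x\sim\pi$ is drawn once. In round $t$ the adversary picks $v_t$ as a Borel function of its earlier observations and receives $F_t(\mathsf x,v_t)+\mathsf e_t$, with independent $\mathsf e_t\sim\mathcal N(0,1)$.*

*The superposition of several components has the product prior, the product query sets, and the sum of the leakage functions.*

Components may be padded with *idle* rounds, in which they have one query and leak $0$. Forcing components to share a query only weakens the adversary, so our upper bounds cover that case.

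Put $\mathcal V=\prod_t\mathcal V_t$ and $F(x,v)=(F_t(x,v_t))_{t\le T}$. Let $c_t(v_t)$ and $r_t(v_t)$ be the midpoint and half-length of the smallest interval containing all values of $F_t(\cdot,v_t)$. The *signal radius* of $C$ is

$$\beta(C)=\Big(\sum_t\max_{v_t}r_t(v_t)^2\Big)^{1/2}.$$

**Definition 2 (Success rate and leakage).** *For a weight $w:\mathcal X\to(0,\infty)$, let*

$$S(C,w)=\sup\int_{\mathbb R^T}\max_x\,w(x)\,\phi_T\big(o-F(x,v(o))\big)\,do, \tag{2}$$

*where the supremum is over strategies and $v(o)$ is the query sequence produced on observations $o$. The posterior success rate is $\delta(C)=S(C,\pi)$, and the leakage is $\mathcal L(C)=\log\big(\delta(C)/\max_x\pi(x)\big)$.*

Randomized strategies are mixtures of deterministic ones and do not increase $\delta$. For a uniform prior, $\mathcal L(C)=\log S(C,1)$ is the maximal leakage [8] under the best strategy. It then controls every inference criterion $\rho$ of [1]: replacing each likelihood by its maximum over $x$ gives $\delta_\rho\le e^{\mathcal L}\delta_{o,\rho}$.

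### 2.2 Gaussian Analysis Tools

**Definition 3 (Gaussian scheme and width).** *A Gaussian scheme for $C$ consists of a filtration $(\mathcal G_t)$, $\mathcal G_{t-1}$-measurable queries $v_t$, and $\mathcal G_t$-measurable standard normal variables $\xi_t$ independent of $\mathcal G_{t-1}$. The width of $C$ is*

$$G(C)=\sup\ \mathbb E\max_x\sum_tF_t(x,v_t)\,\xi_t,$$

*where the supremum is over schemes.*

**Lemma 1.** *$S(C,w)$ is the supremum over Gaussian schemes of*

$$\mathbb E\max_x\,w(x)\exp\Big(\sum_t\big[F_t(x,v_t)\xi_t-\tfrac12F_t(x,v_t)^2\big]\Big).$$

**Lemma 2 (Föllmer drift [7,11]).** *Let $W$ be Wiener measure on $C([0,T];\mathbb R^d)$, with coordinate process $Y$ and completed natural filtration $(\mathcal F_s)$. Let $R$ be a probability measure equivalent to $W$ with $D_{KL}(R\|W)<\infty$. There is a progressively measurable process $u$ such that $B_s=Y_s-\int_0^su_r\,dr$ is an $(\mathcal F_s)$-Brownian motion under $R$, and*

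$$D_{KL}(R\|W)=\tfrac12\,\mathbb E_R\int_0^T\|u_s\|^2\,ds.$$

Lemma 2 is quoted from the literature. Proofs of the other results that are not given in the text appear in the appendices.

## 3 The Exact Price of Adaptivity

In this section we solve Problem 1, starting from the non-adaptive baseline.

### 3.1 Non-Adaptive Queries

For a fixed query sequence $v$, the prior-weighted $\alpha$-information of [1] for identification is

$$\mathsf I_\alpha(C,v)=\int\Big(\sum_x\pi(x)^\alpha\,\phi_T\big(o-F(x,v)\big)^\alpha\Big)^{1/\alpha}do.$$

Its limit $\mathsf I_\infty(C,v)$ is the success rate under these queries.

**Proposition 1 (Product rule for fixed queries).** *For $1<\alpha\le\infty$ and fixed $v=(v^1,\dots,v^k)$,*

$$\mathsf I_\alpha(C_1\oplus\dots\oplus C_k,\,v)\le\prod_i\mathsf I_\alpha(C_i,v^i).$$

For uniform weights and $\alpha=\infty$, this integral is studied by Mourtada [15], who proves a Slepian-type comparison theorem for it and treats Minkowski sums in his Section 5.2. We do not count Proposition 1 as a contribution. Appendix B gives a short proof that includes priors.

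### 3.2 Decoy Mass

In [1], a success rate is certified by a secret-independent reference distribution on the outputs, and any reference is allowed. Under superposition, the reference must also survive the addition of an unknown signal. This is automatic when the reference is a fake signal passed through the same noise.

**Definition 4 (Decoy mass).** *A decoy is a family $\theta$ of functions $\theta_t:\mathcal V_1\times\dots\times\mathcal V_t\to\mathbb R$. Write $\theta(v)=(\theta_t(v_1,\dots,v_t))_{t\le T}$. A finite measure $\nu$ on decoys covers $C$ if, for all $v\in\mathcal V$ and $y\in\mathbb R^T$,*

$$\int\phi_T\big(y-\theta(v)\big)\,\nu(d\theta)\ \ge\ h_v(y):=\max_x\,\pi(x)\,\phi_T\big(y-F(x,v)\big). \tag{3}$$

*The decoy mass $\Delta(C)$ is the infimum of the total mass of a cover.*

The law of $F(\mathsf x,\cdot)$ is a cover, so $\Delta(C)\le1$. Our first main result says that references of this restricted form give the best possible composable guarantee.

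**Theorem 1 (Exact composable measurement).** *For every component $C$,*

$$\sup_E\frac{\delta(C\oplus E)}{\delta(E)}=\Delta(C), \tag{4}$$

*where the supremum is over all components $E$ and all paddings by idle rounds. It is unchanged if $E$ must have a uniform prior. Moreover $\Delta(C\oplus C')\le\Delta(C)\Delta(C')$, and*

$$\delta(C_1\oplus\dots\oplus C_k)\le\prod_i\Delta(C_i). \tag{5}$$

### 3.3 Evaluating the Decoy Mass

For a single bit, the optimization can be solved exactly. Let $H(m)$ be the entropy of a $\pm1$ variable with mean $m$.

**Proposition 2 (One bit).** *Let $\mathsf x$ be uniform on $\{\pm1\}$ and $F(x,v)=x\,b(v)$, where $\|b(v)\|_2=\beta>0$ for every $v$. Then*

$$\Delta(C)=\Delta_{\rm bit}(\beta):=\min_{0<m\le1}\exp\Big(\frac{\beta^2}{2}\big(m^{-2}-1\big)-H(m)\Big). \tag{6}$$

For fixed queries, the success rate of this bit is $\Phi(\beta)$. As $\beta\to0$, we have $\log2\Delta_{\rm bit}(\beta)\sim\beta$, while $\log2\Phi(\beta)\sim\beta\sqrt{2/\pi}$. The worst neighbor thus multiplies the leakage of a faint bit by $\sqrt{\pi/2}$.

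**Corollary 1 (The product rule fails exponentially).** *Let $C$ consist of $n$ uniform bits, each leaking $\pm1$ in its own round. There is a component $E$ with a uniform prior such that the adversary has a choice of query only in the last round, and*

$$\delta(C\oplus E)>1.09^{\,n}\,\delta(C)\,\delta(E).$$

In general one need not optimize, since any cover is a certificate. The usual Rényi-divergence bound for the Gaussian mechanism (compare [14,1]) turns out to come from a cover, so it composes through (5).

**Proposition 3 (An explicit cover).** *For every $\alpha>1$,*

$$\Delta(C)\le\Big(\sum_x\pi(x)^\alpha\Big)^{1/\alpha}e^{(\alpha-1)\beta(C)^2/2}.$$

## 4 Composition from Marginal Success Rates

In this section we solve Problem 2. The hypotheses concern only the components in isolation, and no cover is needed.

**Theorem 2 (Dimension-free composition).** *Let $\tau=(1+\sqrt5)/2$. For components with arbitrary priors $\pi_i$,*

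$$\delta(C_1\oplus\dots\oplus C_k)\le\prod_iS\big(C_i,\pi_i^{1/\tau}\big)^{\tau}. \tag{7}$$

*In particular, for uniform priors,*

$$\mathcal L(C_1\oplus\dots\oplus C_k)\le\tau\sum_i\mathcal L(C_i). \tag{8}$$

*Inequality (8) is false with $1$ in place of $\tau$, even for $k=2$.*

For example, suppose each of 16 key bytes would lose at most one bit on its own. Then the superposed key loses fewer than 26 bits, whatever the leakage functions and however the inputs are chosen.

When each signal is weak, the loss in (8) disappears to first order.

**Theorem 3 (Weak signals).** *For arbitrary priors, $\mathcal L(C_1\oplus\dots\oplus C_k)\le\sum_iG(C_i)$. For a uniform prior, $G(C)\le\mathcal L(C)+\beta(C)^2/2$. Hence, for uniform priors,*

$$\mathcal L(C_1\oplus\dots\oplus C_k)\le\sum_i\Big(\mathcal L(C_i)+\tfrac12\beta(C_i)^2\Big).$$

For a fixed nonconstant component and growing noise, $\mathcal L(C_i)$ has order $1/\sigma$ and the correction has order $1/\sigma^2$. Only the individual signals need to be weak; their sum may be large.

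*Remark 1 (The noise distribution matters).* No analogue of (8) holds for arbitrary noise, even in one round. Let the noise be $0$ with probability $\epsilon$ and otherwise Gaussian with variance tending to infinity. Let $\mathsf x_1,\mathsf x_2$ be uniform on $\{0,\dots,N-1\}$, with signals $\mathsf x_1$ and $N\mathsf x_2$. In the limit, $e^{\mathcal L(C_i)}=1+\epsilon(N-1)$ and $e^{\mathcal L(C_1\oplus C_2)}=1+\epsilon(N^2-1)$. As $\epsilon\to0$, the required constant tends to $(N+1)/2$.

## 5 Hamming-Weight Leakage under Chosen Inputs

We now restore the noise level $\sigma$. Let $\mathsf x$ be uniform on $\{0,1\}^n$. The adversary adaptively chooses $v_1,\dots,v_T\in\{0,1\}^n$ and observes $\mathrm{HW}(\mathsf x\ \mathrm{xor}\ v_t)+\mathsf e_t$.

**Theorem 4 (Hamming weight).** *With $\beta=\sqrt T/(2\sigma)$, the optimal success rate satisfies*

$$\delta\ \le\ \min\Big\{\tfrac12e^{\beta\sqrt{2/\pi}},\ \Delta_{\rm bit}(\beta)\Big\}^n\ \le\ \Phi(2\beta)^n. \tag{9}$$

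*If $n$ is a power of two dividing $T$, the best non-adaptive strategy succeeds with probability exactly $\Phi(\beta)^n$. In that case the adaptive leakage satisfies*

$$n\Big(\beta\sqrt{2/\pi}-\tfrac12\beta^2\Big)\ \le\ \mathcal L\ \le\ n\beta\sqrt{2/\pi}.$$

For such $n$ and $T$, doubling $\sigma$ therefore cancels any advantage of adaptivity.

The same method handles nonlinear per-byte leakage. Apply (5) and Proposition 3 with $\alpha=\sqrt{2\log256}/\beta$ to obtain the following.

**Corollary 2 (AES S-box model).** *Let $k$ uniform key bytes leak $\sum_i\mathrm{HW}(\mathrm{Sbox}(\mathsf x_i\ \mathrm{xor}\ v^i_t))+\mathsf e_t$ on $T$ adaptively chosen plaintexts. If $\beta=4\sqrt T/\sigma<\sqrt{2\log256}$, then*

$$\delta\le\exp\Big(-k\big(\sqrt{\log256}-\beta/\sqrt2\big)^2\Big).$$

Applying the same Rényi bound to the key as a whole replaces $\beta$ by $\sqrt k\,\beta$. Corollary 2 therefore certifies the same guarantee with 16 times less variance for a 128-bit key, and 32 times less for a 256-bit key.

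## 6 Numerical Comparison and Additional Related Work

Table 1 evaluates our formulas for the model of Theorem 4, with $n=128$ and $T$ a multiple of 128. The necessary noise comes from the non-adaptive attack. The last column is the optimized Rényi bound that uses the range of the whole leakage. These are evaluations of formulas, not measurements on a device.

**Table 1.** Noise $\sigma/\sqrt T$ for a given success rate, to three significant digits.

| Target $\delta$ | Necessary | Sufficient by (9) | Sufficient by the whole-key bound |
|---|---|---|---|
| $2^{-124}$ | 18.2 | 18.4 | 305 |
| $2^{-112}$ | 4.40 | 4.60 | 74.4 |
| $2^{-96}$ | 2.09 | 2.30 | 35.9 |
| $2^{-64}$ | 0.918 | 1.15 | 16.4 |

The history-dependent mechanisms of [1,21] apply to more general leakage, but they recalibrate the noise in every round from a reweighted distribution on the whole secret space. Our bounds require the additive structure to be known, and they use a fixed noise level.

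**Side-Channel Evaluation.** Köpf and Basin [10] quantify adaptive attacks on deterministic channels. De Chérisey et al. [5] bound success rates through mutual information. Rank estimation [16] combines the results of attacks on individual subkeys. Our bounds also cover joint attacks on superposed measurements.

**Universal Coding.** For uniform weights, (2) is a Gaussian version of the contextual Shtarkov sum of Liu, Attias and Roy [12]. For fixed queries it is the functional of [15], which for convex sets is a rescaled Wills functional. In that language, Corollary 1 shows that adversarial contexts destroy subadditivity under sums of classes, and Theorem 2 restores it up to an absolute constant. The first part of Theorem 3 is an adaptive form of an inequality of McMullen [13] and Vitale [18]. Barron, Roos and Watanabe [2] represent the normalized maximum likelihood as a mixture with possibly signed weights, whereas Definition 4 asks for domination by a positive mixture. Decoys are also related to global sequential covers [19] and fractional covers [3].

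**Sources of the Techniques.** Appendix B uses the soft-maximum interpolation of Chatterjee [4]. The use of the Föllmer drift to prove Gaussian inequalities follows Lehec [11]. Lemma 4 is a Brownian form of the offset complexity of Rakhlin and Sridharan [17]. Auxiliary Gaussian observations are familiar from stochastic localization [6].

## 7 Conclusion and Future Prospects

Under superposition and adaptive queries, posterior success rates do not multiply. The decoy mass is the exact replacement, and for uniform secrets the marginal leakages still add up to within a factor $\tau$.

Three questions remain open. First, we know only that the best constant in (8) lies in $(1,\tau]$. Second, the components $E$ that approach (4) are artificial, and we have not determined whether adaptivity gives any advantage for Hamming-weight leakage itself. Third, we do not know whether $\log(\Delta/\delta_o)$ is at most a constant multiple of $\mathcal L$ for every component with a uniform prior.

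## A Proof of Lemma 1

For $\ell\in(0,\infty)^{\mathcal X}$, define $U_T(\ell)=\max_x\ell(x)$ and

$$U_{t-1}(\ell)=\max_{v\in\mathcal V_t}\ \mathbb E_{\xi\sim\mathcal N(0,1)}\,U_t\big(\ell\cdot e^{F_t(\cdot,v)\xi-F_t(\cdot,v)^2/2}\big).$$

These functions are continuous. In any scheme, let $\ell_t$ be $w$ multiplied by the first $t$ exponential factors. Then $U_t(\ell_t)$ is a supermartingale, so the expectation in the lemma is at most $U_0(w)$.

A strategy defines a scheme by taking $\xi=o\sim\mathcal N(0,I_T)$, and the expectation then equals the integral in (2). The strategy that always picks the first maximizing query attains $U_0(w)$. Hence both suprema equal $U_0(w)$. ∎

## B Proof of Proposition 1

By induction, assume $k=2$. By dominated convergence, assume $\alpha<\infty$. Let $a_x,b_{x'}\in\mathbb R^T$ be the signals of the two components, with priors $\pi,\pi'$. For $r\in[0,1]$, let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $rI_T$, and put

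$$U_{xx'}=\log\big(\pi(x)\pi'(x')\big)+\langle a_x,\xi\rangle+\langle b_{x'},\xi'\rangle-\tfrac12\|a_x\|^2-\tfrac12\|b_{x'}\|^2-r\langle a_x,b_{x'}\rangle.$$

Let $g(U)=(\sum_je^{\alpha U_j})^{1/\alpha}$, where $j$ ranges over pairs $(x,x')$, and let $\psi(r)=\mathbb Eg(U)$. The claim is $\psi(1)\le\psi(0)$.

Let $p$ be the probability vector with $p_j\propto e^{\alpha U_j}$. Then

$$\partial_jg=g\,p_j,\qquad \partial_j\partial_lg=g\,\big(\alpha p_j\mathbf 1_{j=l}-(\alpha-1)p_jp_l\big).$$

For $0<r<1$, Gaussian integration by parts gives

$$\psi'(r)=(\alpha-1)\,\mathbb E[g\,\kappa],\qquad \kappa=\mathbb E_p\langle a,b\rangle-\langle\mathbb E_pa,\mathbb E_pb\rangle.$$

Let $q$ be the product of the two marginals of $p$. Up to a function of $x$ plus a function of $x'$, the function $\log(p/q)$ equals $-\alpha r\langle a_x,b_{x'}\rangle$. Since $p$ and $q$ have the same marginals,

$$0\le\sum_j(p_j-q_j)\log\frac{p_j}{q_j}=-\alpha r\kappa.$$

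Thus $\psi'\le0$ on $(0,1)$, and $\psi$ is continuous on $[0,1]$. ∎

## C Proof of Theorem 1

*Step 1: Upper bounds.* Let $\nu$ cover $C$. Setting $\theta_t=0$ in idle rounds extends it to any padding. Let $E$ have prior $\pi'$ and leakage $F'$. Fix a strategy $\mathcal A$ against $C\oplus E$, with queries $(v(o),v'(o))$. By (3), its success rate satisfies

$$\begin{aligned}
&\int\max_{x'}\pi'(x')\,h_{v(o)}\big(o-F'(x',v'(o))\big)\,do\\
&\qquad\le\int\nu(d\theta)\int\max_{x'}\pi'(x')\,\phi_T\big(o-\theta(v(o))-F'(x',v'(o))\big)\,do.
\end{aligned}$$

For fixed $\theta$, the inner integral is the success rate of an adversary against $E$ alone. That adversary adds $\theta_t(v_1,\dots,v_t)$ to its $t$-th observation and passes the result to $\mathcal A$. Hence $\delta(C\oplus E)\le\Delta(C)\delta(E)$. Iterating down to the trivial component, which has $\delta=1$, gives (5).

If $\nu'$ covers $C'$, applying (3) twice shows that the image of $\nu\otimes\nu'$ under addition covers $C\oplus C'$. This proves submultiplicativity.

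*Step 2: Duality.* Call a nonzero finitely supported function $\mu:\mathcal V\times\mathbb Q^T\to[0,\infty)$ a *witness* if

$$\sum_{v,y}\mu(v,y)\,\phi_T\big(y-\theta(v)\big)\le1\quad\text{for every decoy }\theta. \tag{10}$$

Its *value* is $\sum_{v,y}\mu(v,y)h_v(y)$.

**Lemma 3.** *The supremum of the values of witnesses is $\Delta(C)$.*

*Proof.* Integrating (10) against a cover shows that every value is at most $\Delta(C)$. Conversely, let $c$ exceed the supremum. Compactify the finite-dimensional space of decoys by allowing the coordinates $\pm\infty$, with $\phi(\pm\infty)=0$.

Fix a finite set $Z\subset\mathcal V\times\mathbb Q^T$. As $\nu$ ranges over measures of mass $c$ on the compactification, the left sides of (3) indexed by $Z$ form a compact convex subset of $\mathbb R^Z$. Suppose it misses $h+[0,\infty)^Z$. Strict separation then gives a nonzero $\mu\ge0$ on $Z$ with

$$c\,\max_\theta\sum_Z\mu(v,y)\,\phi_T\big(y-\theta(v)\big)<\sum_Z\mu(v,y)\,h_v(y).$$

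The maximum is positive. Dividing by it gives a witness of value above $c$, a contradiction.

So every finite set of constraints is satisfied by a measure of mass $c$. By weak compactness, one such measure satisfies all constraints with rational $y$. Replacing infinite coordinates by $0$ can only increase the left side of (3). Both sides are continuous in $y$, so the result is a cover, and $\Delta(C)\le c$. ∎

*Step 3: Construction of $E$.* Fix a witness $\mu$. After decreasing it slightly, assume that it is rational-valued, and let $\bar\mu=\max\mu$. Choose a rational $\eta>0$ such that $\mu$ is supported on $\mathcal V\times(\eta\mathbb Z)^T$; arbitrarily small such $\eta$ exist. Let $J$ be a large integer and $\Gamma=\{\eta,2\eta,\dots,J\eta\}$.

The secret of $E$ consists of the following independent uniform objects:

- offsets $a\in\Gamma^T$ and a query sequence $v^*\in\mathcal V$;
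- tag tables $z_1,\dots,z_T:\Gamma\to[J]$ and a label $s\in[J]$;
- a coin $\zeta\in[D]$, where $D$ is a common denominator of the values of $\mu/\bar\mu$.

There are $T$ *live* rounds, in which $C$ is active, and $T+2$ *message* rounds, in which $C$ is idle. In a message round, $E$ leaks $J$ times an integer code of the message. The schedule is as follows.

1. $E$ sends $v_1^*$.
2. For $t=1,\dots,T$, live round $t$ takes place, in which $E$ leaks $a_t$. Then the adversary submits a commitment $\hat w_t\in\Gamma$. In reply $E$ sends $z_t(\hat w_t)$ and, if $t<T$, also $v^*_{t+1}$.
3. The adversary submits a claim $(w,z')\in\Gamma^T\times[J]^T$. It is *granted* if $z'_t=z_t(w_t)$ for all $t$ and $\zeta\le D\mu(v^*,w-a)/\bar\mu$. If so, $E$ sends its entire secret. Otherwise it sends $\bot$.

Each leakage depends only on the secret and the current query, so $E$ is a component with a uniform prior. Put $p=\eta^T/(\bar\mu|\mathcal V|)$. In the next two steps, $o(1)$ refers to $J\to\infty$ with $\mu$ and $\eta$ fixed.

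*Step 4: $\delta(E)\le p+o(1)$.* Give the adversary all messages without noise, which can only help it, and assume that it is deterministic. The probability that the claim is refused and $s$ is guessed is at most $1/J$. The probability that a claim with $w\ne\hat w$ is granted is also at most $1/J$, since this requires an unrevealed tag. Therefore the success rate is at most

$$2/J+\mathbb E\,\mu(v^*,\hat w-a)/\bar\mu.$$

Condition on the tag tables, and let $o=a+\mathsf e$ be the live observations. Then $\hat w_t$ is a function of $v^*_1,\dots,v^*_t$ and $o_1,\dots,o_t$, and

$$\mathbb E\,\mu(v^*,\hat w-a)=\frac1{|\mathcal V|J^T}\int\sum_{v\in\mathcal V}\sum_{a\in\Gamma^T}\mu\big(v,\hat w(v,o)-a\big)\,\phi_T(o-a)\,do.$$

For fixed $o$, the map $\theta(v)=\hat w(v,o)-o$ is a decoy. Substituting $y=\hat w(v,o)-a$ gives $o-a=y-\theta(v)$, so the integrand is at most $1$ by (10).

The box $[-\sqrt J,J\eta+\sqrt J]^T$ therefore contributes at most $(\eta+2/\sqrt J)^T/|\mathcal V|$. Outside this box some $|\mathsf e_t|$ exceeds $\sqrt J$, so the rest contributes at most $2T\bar\mu\,\Phi(-\sqrt J)$. These bounds are uniform over strategies and give $\delta(E)\le p+o(1)$.

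*Step 5: An attack on $C\oplus E$.* The adversary decodes each message by rounding, with total error probability $o(1)$. In live round $t$ it queries $C$ at $v^*_t$, and it commits to its observation rounded to $\eta\mathbb Z$. All these commitments lie in $\Gamma$ with probability $1-o(1)$. It then submits the honest claim.

The vector $y=\hat w-a$ is the rounding of $F(\mathsf x,v^*)+\mathsf e$. If the claim is granted, the adversary learns the secret of $E$, and hence $y$. It outputs a secret $\hat x(v^*,y)$ attaining the maximum in $h_{v^*}(y)$. Let $Q_y$ be the cube of side $\eta$ centered at $y$. Then

$$\delta(C\oplus E)\ \ge\ p\sum_{v,y}\mu(v,y)\,\pi\big(\hat x(v,y)\big)\,\frac1{\eta^T}\int_{Q_y}\phi_T\big(y'-F(\hat x(v,y),v)\big)\,dy'-o(1).$$

Divide by the bound of Step 4. Let $J\to\infty$ and then $\eta\to0$. The supremum in (4) is thus at least the value of $\mu$, and Lemma 3 completes the proof.

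If every query set of $C$ is a singleton, then every vector in $\mathbb R^T$ is a decoy. The commitments and tags can then be omitted, and Steps 4 and 5 apply with $w$ in place of $\hat w$. In that case the claim is the only query. ∎

## D Proof of Proposition 2 and Corollary 1

We use the Gibbs formula $\log(2\cosh s)=\max_{0\le m\le1}\,[m|s|+H(m)]$. With $z=\langle b(v),y\rangle$,

$$h_v(y)=\tfrac12\phi_T(y)\,e^{|z|-\beta^2/2}.$$

*Upper bound.* Put mass $\lambda/2$ on each of the decoys $\pm b/m$. The left side of (3) is then

$$\lambda\,\phi_T(y)\,e^{-\beta^2/(2m^2)}\cosh(z/m)\ \ge\ \tfrac\lambda2\,\phi_T(y)\,e^{|z|+H(m)-\beta^2/(2m^2)}.$$

So $\lambda=\exp\big(\beta^2(m^{-2}-1)/2-H(m)\big)$ gives a cover.

*Lower bound.* Let $m_*\in(0,1)$ solve $m^3\operatorname{artanh}m=\beta^2$, and put $y_0=\beta/m_*^2$. Fix $v$, and let $y=y_0b(v)/\beta$. For every $\vartheta\in\mathbb R^T$, the Gibbs formula gives

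$$\begin{aligned}
\phi_T(y-\vartheta)+\phi_T(-y-\vartheta)&=\phi_T(y)\cdot2\cosh\big(\langle y,\vartheta\rangle\big)\,e^{-\|\vartheta\|^2/2}\\
&\le\phi_T(y)\exp\Big(\max_{0\le m\le1}\big[\tfrac12m^2y_0^2+H(m)\big]\Big).
\end{aligned} \tag{11}$$

The expression in square brackets has derivative $my_0^2-\operatorname{artanh}m$. This vanishes at $m_*$, and $\operatorname{artanh}(m)/m$ is increasing, so the maximum is attained at $m_*$.

Add the constraints (3) at $y$ and $-y$. The logarithm of the mass of any cover is then at least

$$\beta y_0-\tfrac12\beta^2-\tfrac12m_*^2y_0^2-H(m_*)=\tfrac12\beta^2\big(m_*^{-2}-1\big)-H(m_*).$$

This matches the upper bound and proves (6).

For Corollary 1, take $\beta=1$ and add the constraints at all $2^n$ points of $\{\pm y_0\}^n$. For each decoy, the sum of Gaussian densities factors over coordinates, and so does the sum of the values of $h$. Applying (11) in each coordinate gives $\Delta(C)\ge\Delta_{\rm bit}(1)^n$, while $\delta(C)=\Phi(1)^n$. Numerically,

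$$m_*=0.8896\ldots,\qquad\Delta_{\rm bit}(1)=0.921\ldots,\qquad\Phi(1)=0.841\ldots$$

The ratio of the last two numbers exceeds $1.09$. Theorem 1 and the last paragraph of Appendix C supply $E$. ∎

## E Proof of Proposition 3

Write $\beta=\beta(C)$, $c(v)=(c_t(v_t))_t$ and $\bar F=F-c$, so that $\|\bar F(x,v)\|_2\le\beta$. Fix $v$ and $y$, and put

$$L_x=\frac{\phi_T(y-F(x,v))}{\phi_T(y-c(v))}.$$

For $\lambda>0$, Young's inequality gives

$$\max_x\pi(x)L_x\le\Big(1-\frac1\alpha\Big)\lambda+\frac{\lambda^{1-\alpha}}\alpha\sum_x\pi(x)^\alpha L_x^\alpha.$$

Completing the square gives

$$L_x^\alpha\,\phi_T\big(y-c(v)\big)\le e^{\alpha(\alpha-1)\beta^2/2}\,\phi_T\big(y-c(v)-\alpha\bar F(x,v)\big).$$

We therefore obtain a cover supported on the decoys $c$ and $c+\alpha\bar F(x,\cdot)$, $x\in\mathcal X$. Its mass is

$$\Big(1-\frac1\alpha\Big)\lambda+\frac{\lambda^{1-\alpha}}\alpha\,e^{\alpha(\alpha-1)\beta^2/2}\sum_x\pi(x)^\alpha.$$

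If $\lambda$ is the claimed bound, this mass equals $\lambda$. ∎

## F Proof of Theorems 2 and 3

All time integrals are over $[0,T]$. If a process $f$ is constant on each interval $(t-1,t]$, then $\int f\,dB$ denotes the finite sum $\sum_tf_t(B_t-B_{t-1})$. This makes sense even when $f$ is not adapted.

**Lemma 4 (Offset inequality).** *Let $B$ be a real $(\mathcal F_s)$-Brownian motion, $v_t$ an $\mathcal F_{t-1}$-measurable query for $C$, and $m$ a bounded progressive process. Let $X$ be any $\mathcal F_T$-measurable element of $\mathcal X$, and put $f_s=F_t(X,v_t)$ for $s\in(t-1,t]$. Then*

$$\mathbb E\Big[\log w(X)+\int f\,dB-\tfrac12\int(f-m)^2\,ds\Big]\le\log S(C,w).$$

*Proof.* Let $\Lambda=\exp(-\int m\,dB-\frac12\int m^2ds)$, where the first integral is an Itô integral. By Girsanov's theorem, $\tilde B_s=B_s+\int_0^sm_r\,dr$ is an $(\mathcal F_s)$-Brownian motion under the measure with density $\Lambda$. Its unit increments and the queries form a Gaussian scheme. Bounding the term indexed by $X$ by the maximum over $x$, Lemma 1 gives

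$$\mathbb E\Big[\Lambda\,w(X)\exp\Big(\int f\,d\tilde B-\tfrac12\int f^2ds\Big)\Big]\le S(C,w).$$

Take logarithms, apply Jensen's inequality, and use $\mathbb E\log\Lambda=-\frac12\mathbb E\int m^2ds$. ∎

*Step 1: The law conditioned on success, with auxiliary channels.* Fix a strategy against $C_1\oplus\dots\oplus C_k$, with success rate $\delta_{\mathcal A}$, and fix $a\ge0$. Let $W$ be Wiener measure in dimension $k+1$, with coordinates $Y^0,\dots,Y^k$.

Feed the strategy the observations $o_t=Y^0_t-Y^0_{t-1}$. Let $v^i_t$ be its queries, and let $X=(X_1,\dots,X_k)$ be its maximum a posteriori guess. For $s\in(t-1,t]$, put

$$f^i_s=F^i_t(X_i,v^i_t),\qquad f=\sum_if^i.$$

These processes are bounded functions of the whole path $Y^0$. With $\pi=\prod_i\pi_i$, define

$$\Lambda_0=\frac{\pi(X)}{\delta_{\mathcal A}}\exp\Big(\int f\,dY^0-\tfrac12\int f^2ds\Big),\qquad \Lambda_i=\exp\Big(a\int f^i\,dY^i-\tfrac{a^2}2\int(f^i)^2ds\Big).$$

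By the formula for $\delta_{\mathcal A}$ in (2), $\mathbb E_W\Lambda_0=1$. Given $Y^0$, the other factors are independent Cameron–Martin densities. Hence $dR=\Lambda_0\Lambda_1\cdots\Lambda_k\,dW$ is a probability measure equivalent to $W$. Its density has all moments, so its relative entropy is finite. Under $R$, the processes

$$N^i_s=Y^i_s-a\int_0^sf^i_r\,dr,\qquad i\in[k],$$

are independent Brownian motions, jointly independent of $Y^0$. All expectations below are under $R$.

*Step 2: The auxiliary drifts.* Let $u=(u^0,\dots,u^k)$ and $B=(B^0,\dots,B^k)$ be given by Lemma 2. Let $m^i$ be the orthogonal projection of $f^i$ onto the progressive processes in $L^2(R\otimes ds)$. It is a conditional expectation, so it has a bounded version.

Take $r<s$ and a bounded $\mathcal F_r$-measurable variable $Z$. The increment $N^i_s-N^i_r$ is independent of $Y^0$ and of all the $N^j$ up to time $r$, and hence of $Z$. Computing $\mathbb E[Z(Y^i_s-Y^i_r)]$ in two ways gives

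$$\mathbb E\Big[Z\int_r^su^i\Big]=a\,\mathbb E\Big[Z\int_r^sf^i\Big]=a\,\mathbb E\Big[Z\int_r^sm^i\Big].$$

The processes $Z\mathbf 1_{(r,s]}$ span a dense subspace of the square-integrable progressive processes. Therefore $u^i=am^i$ for $i\in[k]$. Define

$$K_i=\mathbb E\int f^i\,dB^0,\qquad V_i=\mathbb E\int(f^i-m^i)^2ds=\mathbb E\int(f^i)^2ds-\mathbb E\int(m^i)^2ds.$$

We have $dB^i=dN^i+a(f^i-m^i)\,ds$, and $N^i$ is independent of $f^i$. It follows that

$$\mathbb E\int f^i\,dB^i=aV_i. \tag{12}$$

*Step 3: An identity for the success rate.* Using the explicit density and $dY^0=dB^0+u^0ds$,

$$D_{KL}(R\|W)=\mathbb E\log\frac{\pi(X)}{\delta_{\mathcal A}}+\sum_iK_i+\mathbb E\int\Big(fu^0-\tfrac12f^2\Big)ds+\frac{a^2}2\sum_i\mathbb E\int(f^i)^2ds.$$

By Lemma 2 and Step 2, the same quantity equals

$$\tfrac12\,\mathbb E\int(u^0)^2ds+\frac{a^2}2\sum_i\mathbb E\int(m^i)^2ds.$$

Comparing the two expressions yields

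$$\log\delta_{\mathcal A}=\sum_i\Big(\mathbb E\log\pi_i(X_i)+K_i+\frac{a^2}2V_i\Big)-\tfrac12\,\mathbb E\int(f-u^0)^2ds. \tag{13}$$

*Step 4: Theorem 2.* Take $a=\sqrt\tau$. Since $\tau^{-2}+\tau^{-1}=1$, the process $\tau^{-1}B^0+\tau^{-1/2}B^i$ is a standard $(\mathcal F_s)$-Brownian motion. Apply Lemma 4 to $C_i$ with this Brownian motion, the queries $v_t^i$, the process $m^i$, the element $X_i$, and the weight $\pi_i^{1/\tau}$. By (12),

$$\frac1\tau\,\mathbb E\log\pi_i(X_i)+\frac{K_i}\tau+V_i-\frac{V_i}2\le\log S\big(C_i,\pi_i^{1/\tau}\big).$$

Multiplied by $\tau$, the left side is exactly the $i$-th summand of (13). The last term of (13) is nonpositive, so summing over $i$ proves (7).

For a uniform prior,

$$\tau\log S\big(C_i,\pi_i^{1/\tau}\big)=\tau\mathcal L(C_i)-\log|\mathcal X_i|,$$

which gives (8). Corollary 1 shows that the constant $1$ fails.

*Step 5: Theorem 3.* Take $a=0$. The unit increments of $B^0$ and the queries $v^i_t$ form a Gaussian scheme for $C_i$, so $K_i\le G(C_i)$. Since $\pi_i(X_i)\le\max\pi_i$, identity (13) gives the first claim.

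For the second claim, subtract the midpoint $c_t(v_t)$ from $F_t$. This leaves $\mathcal L(C)$ unchanged, because the adversary can add it back. It leaves $G(C)$ unchanged, because $\mathbb E[c_t(v_t)\xi_t]=0$. Now $\sum_tF_t(x,v_t)^2\le\beta(C)^2$. In every scheme, Jensen's inequality and Lemma 1 give

$$\mathbb E\max_x\sum_tF_t(x,v_t)\xi_t-\tfrac12\beta(C)^2\le\log S(C,1)=\mathcal L(C).\qquad∎$$

## G Proof of Theorem 4

We have

$$\mathrm{HW}(x\ \mathrm{xor}\ v)=\frac n2-\frac12\sum_i(-1)^{x_i+v_i}.$$

After subtracting $n/2$ and dividing by $\sigma$, the system is a superposition of $n$ components as in Proposition 2, each with signal radius $\beta$.

*Upper bound.* In a Gaussian scheme, a sum of the $\xi_t$ with predictable signs has law $\mathcal N(0,T)$. Each bit therefore has width $\beta\sqrt{2/\pi}$. Theorem 3, inequality (5) and Proposition 2 give the first inequality in (9).

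For the second inequality, first let $\beta\le3/4$. The function $\frac12e^{\beta\sqrt{2/\pi}}$ is convex, and $\Phi(2\beta)$ is concave for $\beta\ge0$. They agree at $0$. At $3/4$ their values are $0.909\ldots$ and $0.933\ldots$, respectively. So the first is at most the second on $[0,3/4]$.

Now let $\beta\ge3/4$. Put $u=\beta^2+\frac12>1$ and $z=e^{-2u}$. Taking $m=\tanh u$ in (6) gives

$$\log\Delta_{\rm bit}(\beta)\le\frac{2\beta^2z}{(1-z)^2}-\frac{2uz}{1+z}-\log(1+z).$$

Since $3uz\le3e^{-2}<\frac12$,

$$\frac{u(1-z)^2}{1+z}\ge u(1-3z)\ge\beta^2.$$

Hence $\Delta_{\rm bit}(\beta)\le1/(1+z)$, and

$$1-\Delta_{\rm bit}(\beta)\ge\frac{e^{-2\beta^2-1}}{1+e^{-2}}\ge0.32\,e^{-2\beta^2}\ge\frac{\phi(2\beta)}{2\beta}\ge1-\Phi(2\beta).$$

*Non-adaptive optimum.* Proposition 1 bounds every non-adaptive strategy by $\Phi(\beta)^n$. Suppose $n$ is a power of two dividing $T$. Use each row of a Hadamard matrix of order $n$ as the sign pattern of $T/n$ queries. The $n$ signal vectors are then orthogonal and have norm $\beta$. Projecting onto them gives independent observations $\pm\beta+\mathcal N(0,1)$ of the bits, so the success rate is $\Phi(\beta)^n$.

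It follows that $\mathcal L\ge n\log2\Phi(\beta)$. Finally, the second claim of Theorem 3, applied to one bit with fixed queries, gives $\log2\Phi(\beta)\ge\beta\sqrt{2/\pi}-\beta^2/2$. ∎
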